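# Can Sampling Alone Make the $L^2$ Physics-Informed Loss Stable?

Claude

*Autonomous unpublished manuscript*

## Abstract

A small $L^2$ residual need not mean that a Physics-Informed Neural Network is close to the solution of a Hamilton–Jacobi–Bellman (HJB) equation. Wang, Li, He and Wang proposed to repair this by changing the norm. We show that it is enough to change the collocation points, by drawing them from a diffusion computed from the network itself. For every uniformly parabolic HJB or Isaacs equation with bounded Lipschitz coefficients, we prove that a power of the resulting loss bounds the distance to the viscosity solution. The volatility may be controlled, and we assume no convexity, Cordes condition, coverage condition or bound on the weights. In particular, a small Bellman residual along the network's own greedy trajectories certifies the value of a stochastic differential game. For the equations studied by Wang et al., the rate is linear and the constant has no explicit dependence on the dimension. On their benchmark, the mean squared error is at most $3.3$ times the loss in every dimension. There the sampler applies one half of the greedy control, and we prove that every other multiple fails.

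## 1 Introduction

Physics-Informed Neural Networks (PINN) [2, 3] solve a partial differential equation by making its residual small at sampled points. In high dimension a reference solution is rarely available, so the loss is often the only evidence of accuracy. Wang, Li, He and Wang [1] pointed out that this evidence can be misleading for HJB equations. Unless $p$ grows with the dimension, the $L^p$ loss can be arbitrarily small far from the solution. They recommended the $L^\infty$ loss and approximated it by gradient ascent on the residual.

This leaves a gap. The $L^2$ loss can be estimated from samples but does not control the error. The $L^\infty$ loss controls the error, but local search only bounds it from below. Later $L^2$ guarantees restrict either the equation or the network. We therefore ask:

> *Can the collocation points be drawn so that a small mean squared residual implies a small error, whatever the network?*

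We answer positively for a large class of equations. Given a network $u$, write its residual as a linear operator applied to $u$, plus a bounded term. The coefficients of this operator depend on $u$, and they define a diffusion that we call a *secant sampler*. We take the collocation points from its paths.

When the controlled coefficients are bounded, the greedy dynamics of $u$ is such a sampler. By Itô's formula, a small residual along these paths says that $u$ predicts the cost of its own policy. It is much less clear that it says anything about the *optimal* policy. Policies with different volatilities can have mutually singular laws, and the residual may be arbitrarily large on sets that the greedy policy rarely visits. Our main theorem shows that no large error can be hidden in this way.

Our contributions are the following.

- We prove that the $L^1$ loss, and hence the $L^2$ loss, is stable under secant sampling for uniformly parabolic HJB and Isaacs equations. The estimate is pointwise and its constants do not depend on the network. If the solution is classical, the loss also controls the gradient, the Hessian and the exploitability of the learned strategy.
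- For semilinear equations, including the class in [1], we obtain a linear rate with explicit constants. For the benchmark of [1], this gives an error certificate whose cost is polynomial in the dimension.
- We show that the natural alternatives fail. These are other multiples of the greedy control, arbitrary fixed distributions, and searches guided only by the residual.

## 2 Related Works

For fully nonlinear parabolic equations in $n$ space dimensions, the classical stability estimate is Krylov's, which uses the $L^{n+1}$ norm of the residual [4]. An $L^2$ theory exists under the Cordes condition [5]. Cipriani and Schmocker [6] prove weighted $L^2$ stability of PINN under a condition on the linearized Hamiltonian, which they verify for uncontrolled volatility and for a class of controlled volatilities. Nakano [7] treats general HJB equations by interpolating from $L^2$ to $L^\infty$, with constants that depend on a norm constraint on the network. Liu [8] certifies stationary first-order problems from pointwise residual bounds. In reinforcement learning, bounds from averaged Bellman errors usually involve concentrability coefficients [9]. To our knowledge, no earlier result covers general uniformly parabolic equations with an $L^2$ loss and unrestricted networks.

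Sampling along learned trajectories is common in practice [10], and Nüsken and Richter [11] study losses with a freely chosen forward drift. Hammar et al. [12] observe that an on-policy loss may decrease because the sampler avoids the relevant region. Our results identify samplers for which this cannot conceal an error.

We borrow several ideas. Weighting residuals by a linearized dual problem underlies the dual weighted residual method [13] and Evans's adjoint method [14]. The exact dual problem involves the unknown solution, and our point is that a version built from $u$ alone suffices even far from that solution. The Girsanov and energy arguments in Appendix D are standard for backward SDEs [15]. Appendix B rests on the Krylov–Safonov theory, through the Green's function bounds of Fabes and Stroock [16] and Krylov [18], and on Lin's perturbation of the operator [17]. The cut-off equation in Appendix C is Krylov's device [19].

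## 3 Preliminary

Let $D=\mathbb R^n\times[0,T]$, with points $z=(x,t)$. We consider

$$
\mathcal R[u]:=\partial_tu+F(z,\nabla u,\nabla^2u)=0,\qquad u(\cdot,T)=g. \tag{1}
$$

Let $\mathcal C$ be the set of $u\in C^{1,2}(D)$ for which $\partial_tu$, $\nabla u$ and $\nabla^2u$ are bounded and uniformly continuous. It contains all feedforward networks with tanh, sine or softplus activations. For a candidate $u\in\mathcal C$ and the exact solution $u^*$, write

$$
R=\mathcal R[u],\qquad G=u(\cdot,T)-g,\qquad w=u-u^*.
$$

**Physics-Informed Loss along a sampler.** A *sampler* from $z=(x,t)$ is an Itô process

$$
dX_s=b_s\,ds+\sqrt{2a_s}\,dW_s,\qquad X_t=x,
$$

with bounded progressively measurable coefficients, on any filtered probability space. Put $Z_s=(X_s,s)$. Its $L^1$ and $L^2$ losses are

$$
\ell(z)=\mathbb E\Big[|G(X_T)|+\int_t^T|R(Z_s)|\,ds\Big],\qquad
\mathcal E(z)=\mathbb E\Big[G(X_T)^2+T\int_t^TR(Z_s)^2ds\Big].
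$$

Cauchy–Schwarz gives $\ell^2\le2\mathcal E$. If the starting point is drawn from a probability measure $\rho$ on $D$, we write $\mathcal E_\rho=\int\mathcal E\,d\rho$. This is the usual mean squared loss, for a particular distribution of collocation points.

For $\nu\in(0,1]$, let

$$
\Theta_\nu=\{(a,b):\ \nu I\le a\le\nu^{-1}I,\ |b|\le\nu^{-1}\}.
$$

A sampler with coefficients in $\Theta_\nu$ is called a *$\nu$-diffusion*.

**Stochastic control and games.** The Isaacs equation is Eq. (1) with

$$
F(z,p,\Gamma)=\min_{\alpha\in\mathcal A}\max_{\beta\in\mathcal B}\big[a^{\alpha\beta}(z):\Gamma+b^{\alpha\beta}(z)\cdot p+f^{\alpha\beta}(z)\big], \tag{2}
$$

where $a:\Gamma=\operatorname{tr}(a\Gamma)$. It is an HJB equation when $\mathcal A$ or $\mathcal B$ is a single point.

**Assumption 3.1.** The sets $\mathcal A,\mathcal B$ are compact metric spaces and the coefficients are jointly continuous. We have $(a^{\alpha\beta},b^{\alpha\beta})\in\Theta_\nu$ and $|f^{\alpha\beta}|\le\nu^{-1}$. The coefficients are $\nu^{-1}$-Lipschitz in $z$, and $g$ is $\nu^{-1}$-Lipschitz.

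Under this assumption, Eq. (1) has a unique continuous viscosity solution with $u^*-g$ bounded. It is the upper value of the game with cost $\mathbb E[g(X_T)+\int_t^Tf\,ds]$, and it is Lipschitz in $x$ with a constant depending only on $n,\nu,T$ [20, 21].

**Semilinear equations.** We also consider

$$
\partial_tu+\tfrac12\sigma^2\Delta u+H(z,\nabla u)=0,\qquad u(\cdot,T)=g, \tag{3}
$$

where $\sigma>0$ and the continuous function $H$ may grow superlinearly. The class studied in [1] is

$$
H(z,p)=-\sum_{i=1}^nA_i|p_i|^{c_i}-\varphi(z),\qquad A_i>0,\quad c_i>1. \tag{4}
$$

Its greedy control is $m(\nabla u)$, where $m_i(p)=-c_iA_i|p_i|^{c_i-1}\operatorname{sgn}p_i$. Its optimal control is $m^*=m(\nabla u^*)$.

## 4 Stability of PINN under Secant Sampling

**Definition 4.1.** The *defect* of $\theta=(a,b)$ for $u$ is the function

$$
\delta^\theta=a:\nabla^2u+b\cdot\nabla u-F(\cdot,\nabla u,\nabla^2u).
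$$

A sampler with coefficients $\theta_s=(a_s,b_s)$ is *$\kappa$-secant* for $u$ if $|\delta^{\theta_s}(Z_s)|\le\kappa$ for all $s$.

Thus $\theta_s$ is, up to a bounded error, the slope of a chord of $F$ from the origin to $(\nabla u,\nabla^2u)$. The definition does not involve $u^*$.

For Eq. (2), let $\alpha_u(z)$ be a Borel minimizer at the derivatives of $u$, and let $\beta_u(z)$ be a Borel best reply. The *greedy sampler* plays these two feedbacks against each other. It exists by Lemma A.1. Its defect is $-f^{\alpha_u\beta_u}$, so it is $\nu^{-1}$-secant.

**Stability of HJB and Isaacs equations.** The following is our main result.

**Theorem 4.2.** *Let Assumption 3.1 hold and let $\kappa\ge0$. There are $\gamma\in(0,1]$ and $C$, depending only on $n,\nu,T,\kappa$, with the following property. Let $u\in\mathcal C$ and $z=(x,t)\in D$, and let $\ell$ be the loss along any $\nu$-diffusion from $z$ that is $\kappa$-secant for $u$.*

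*(a) We have*

$$
|u(z)-u^*(z)|\le C(\ell+\ell^\gamma).
$$

*(b) If $u^*\in\mathcal C$, then every $\nu$-diffusion $Y$ from $z$ satisfies*

$$
\mathbb E\int_t^T\min\{1,\,|\nabla w|+|\nabla^2w|\}(Y_s,s)\,ds\le C'\ell^\gamma,
$$

*where $C'$ depends in addition on $\sup(|\nabla u^*|+|\nabla^2u^*|)$.*

*Both statements hold with an arbitrary $\nu$-diffusion as the sampler if $\mathbb E\int_t^T(|\delta^{\theta_s}(Z_s)|-\kappa)_+\,ds$ is added to $\ell$.*

By Jensen's inequality, part (a) gives

$$
\|u-u^*\|_{L^2(\rho)}^2\le C(\mathcal E_\rho+\mathcal E_\rho^\gamma)
$$

for every starting distribution $\rho$. The last sentence of the theorem covers time-discretized samplers and inexact optimization over the controls, since the added term is computable. Part (b) controls the derivatives along trajectories that were never sampled.

**Corollary 4.3.** *Let Assumption 3.1 hold, and let $\ell$ be the loss along the greedy sampler from $z$.*

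*(a) If $\mathcal B$ is a single point, the greedy control has cost at most $u^*(z)+C(\ell+\ell^\gamma)$.*

*(b) If $u^*\in\mathcal C$, the feedback $\alpha_u$ has cost at most $u^*(z)+C'\ell^\gamma$ against every progressively measurable play of the opponent.*

Theorem 4.2 and Corollary 4.3 are proved in Appendices B and C. The idea is to regard the smallest loss over all samplers as a function $\phi$ of the starting point. This function is a nonnegative supersolution, and subtracting it from $u$ absorbs the unbounded part of the residual. A nonnegative supersolution that is small at one point has small derivatives most of the time along *every* nondegenerate diffusion from that point. Hence $u-\phi$ needs only a small correction to become a subsolution of a cut-off equation, which can be compared with $u^*$.

**Linear stability of semilinear equations.** With uncontrolled volatility, we can allow unbounded controls and obtain explicit constants.

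**Theorem 4.4.** *Suppose Eq. (3) has a solution $u^*\in\mathcal C$, and let $u\in\mathcal C$. Consider samplers of the form $dX_s=b(\nabla u(Z_s))\,ds+\sigma\,dW_s$.*

*(a) Let $H$ be given by Eq. (4) with all $c_i\le2$, and take $b_i(p)=m_i(p)/c_i$. With $K=2\sup|m^*|$, every $z\in D$ satisfies*

$$
w(z)^2\le2e^{K^2T/\sigma^2}\mathcal E(z),\qquad
\sigma^2\,\mathbb E\int_t^T|\nabla w(Z_s)|^2ds\le2e^{1+2K^2T/\sigma^2}\mathcal E(z).
$$

*If all $c_i=2$, one may take $K=\frac12\sup|m^*|$.*

*(b) Let $H(z,\cdot)$ be $\Lambda(r)$-Lipschitz on $\{|p|\le r\}$ for all $z$ and $r$, where $\Lambda$ is continuous and nondecreasing. Let $L>0$ bound $|\nabla u^*|$, and let $\mathcal E^\pm$ be the losses for the two drifts*

$$
b^\pm(p)=\pm\frac{3\Lambda(|p|)\,p}{\max\{|p|,2L\}}.
$$

*With $K=4\Lambda(2L)$, we have $w(z)^2\le2e^{K^2T/\sigma^2}\max\{\mathcal E^+(z),\mathcal E^-(z)\}$.*

The proof is in Appendix D. Part (b) allows nonconvex Hamiltonians of any growth, including Eq. (4) with $c_i>2$. Its two samplers perform noisy gradient ascent and descent on the output of the network.

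**Failure of other sampling rules.** Consider the Linear–Quadratic–Gaussian (LQG) equation

$$
\partial_tu+\Delta u-|\nabla u|^2=0,\qquad u(\cdot,1)=g. \tag{5}
$$

Its greedy drift is $-2\nabla u$, whereas Theorem 4.4(a) uses $-\nabla u$.

**Theorem 4.5.** *Let $T=1$ and $g=0$, so that $u^*=0$ in each case below.*

*(a) Let $n\ge1$ and $\lambda\ne\frac12$, and sample Eq. (5) with drift $-2\lambda\nabla u$. There are $u_k\in\mathcal C$ with zero PDE residual such that $|u_k(x,0)|\to\infty$ for every $x$, while $\mathbb E|u_k(X_1,1)|^p\to0$. This holds for every $p\in[1,\infty)$ and every law of $X_0$ with finite moments of all orders.*

*(b) Let $n\ge3$. The HJB equation*

$$
\partial_tu+\Delta u+(2n-1)\lambda_{\max}(\nabla^2u)=0 \tag{6}
$$

*satisfies Assumption 3.1. For every probability measure $\mu$ on $\mathbb R^n$, there are $u_k\in\mathcal C$ with zero PDE residual such that $\|u_k(\cdot,1)\|_{L^p(\mu)}\to0$ for $1\le p\le2n/3$, while $u_k\to\infty$ locally uniformly on $\{t<1\}$.*

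*(c) Consider a randomized procedure that adaptively queries the PDE and terminal residuals of Eq. (5), and their derivatives, at $N$ points, and has no other access to $u$. There is a smooth $u\in\mathcal C$ with $|u-u^*|\ge1$ on $[0,1]^n\times[0,\frac12]$ for which all answers are zero with probability at least $1-N(2\pi e/n)^{n/2}$. This function and its derivatives up to order two are bounded by a fixed polynomial in $n$.*

The proof is in Appendix E.

**Discussion.** By Theorem 4.5(b), the sampling distribution in Theorem 4.2 has to depend on the network. By Theorem 4.5(c), following the residual, as the inner loop of [1] does, can require superexponentially many queries. Theorem 4.5(a) shows that following the greedy policy is not a general solution either. In Eq. (5), the drift $-2\lambda\nabla u$ has defect $(1-2\lambda)|\nabla u|^2$, and the loss is stable exactly when this defect vanishes identically.

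A power law cannot be avoided in Theorem 4.2(a). Appendix E also shows that $\gamma<5/(2n+2)$ when $\nu=1/(2n)$, and that for $n\ge3$ no bound $C\mathcal E^{1/2}$ holds uniformly over that class.

## 5 Solving HJB Equations with Secant Sampling

The results suggest keeping the two-loop structure of adversarial training and replacing its inner loop by a simulation of the sampler.

> **Algorithm 1: $L^2$ training with secant sampling**
>
> **Input:** Eq. (1), a network $u$, and a distribution $\rho$ on which accuracy is wanted.
> **Hyper-parameters:** the number of paths $N_1$ and of time steps $N_2$.
>
> 1. Independently for each path, draw $(x,t)\sim\rho$ and a uniform time $\tau\in[t,T]$.
> 2. Divide $[t,T]$ into $N_2$ equal intervals. On each, freeze the sampler's coefficients at the left endpoint and advance $X$ by Gaussian increments. Record $X_\tau$ and $X_T$.
> 3. Let $\widehat{\mathcal E}$ be the average over the paths of $G(X_T)^2+T(T-t)R(X_\tau,\tau)^2$.
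> 4. With the points held fixed, take an optimizer step on $\widehat{\mathcal E}$ and return to Step 1.
> 5. After training, repeat Steps 1–3 with fresh randomness and report $\widehat{\mathcal E}$.

For every sampler, $\mathcal E_\rho\le\|G\|_\infty^2+T^2\|R\|_\infty^2$. The new loss is therefore small whenever the $L^\infty$ loss is small. Our guarantees concern the number reported in Step 5, and they hold however the network was obtained.

## 6 The High-Dimensional LQG Benchmark

The main test problem of [1], taken from [24], is Eq. (5) with $g(x)=\ln\frac{1+|x|^2}{2}$. More generally, let $g$ be smooth, with $|\nabla g|\le1$ and bounded derivatives of all positive orders. The formula

$$
u^*(x,t)=-\ln\mathbb E\,e^{-g(x+\sqrt2W_{1-t})} \tag{7}
$$

shows that $u^*\in\mathcal C$ and that $\nabla u^*$ is a weighted average of $\nabla g$. Hence Theorem 4.4(a) applies with $K=1$ and $\sigma^2=2$. For all $n$, all $u\in\mathcal C$ and all $\rho$,

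$$
\|u-u^*\|_{L^2(\rho)}^2\le2\sqrt e\,\mathcal E_\rho\le3.3\,\mathcal E_\rho .
$$

A bound of this form survives time discretization and finite sampling.

**Theorem 6.1.** *Let $g$ be as above, let $\rho$ be supported in $[0,1]^n\times[0,1]$, and fix $u\in\mathcal C$. Let $B\ge1$ bound $|G(0)|$, $|\partial_tu|$, $|\nabla u|$ and the Lipschitz constant of $\nabla u$ in $(x,t)$. For $\varepsilon,\eta\in(0,1)$, run Steps 1–3 with drift $-\nabla u$ and*

$$
N_2\ge400\,nB^2,\qquad N_1\ge Cn^4B^8\varepsilon^{-2}\ln(1/\eta),
$$

*where $C$ is an absolute constant. With probability at least $1-\eta$,*

$$
\|u-u^*\|_{L^2(\rho)}^2\le15\,(\widehat{\mathcal E}+\varepsilon).
$$

The proof is in Appendix F. The size of the network's derivatives affects the cost of this certificate but not its constant. In particular, polynomially many evaluations expose the functions in Theorem 4.5(c).

## 7 Conclusions

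For uniformly parabolic HJB and Isaacs equations, the instability of the $L^2$ Physics-Informed Loss can be removed by letting the network determine where the residual is sampled. For the semilinear equations of [1], the resulting estimate is linear and explicit.

The results have limits. The constants in Theorem 4.2 depend on the dimension and are not explicit. Degenerate equations are not covered, nor are equations that combine controlled volatility with unbounded coefficients. We do not prove that an optimizer finds a small loss, or that a small loss is attainable when $u^*$ is not classical. We have not tested Algorithm 1 numerically.

## A Notation and Auxiliary Results

### A.1 Basic notations

Matrices carry the Frobenius norm, and $Jv=|\nabla v|+|\nabla^2v|$. For $\theta=(a,b)$, set

$$
\mathcal L^\theta v=\partial_tv+a:\nabla^2v+b\cdot\nabla v,\qquad
\mathcal P^+v=\max_{\theta\in\Theta_\nu}\mathcal L^\theta v,\qquad
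\mathcal P^-v=\min_{\theta\in\Theta_\nu}\mathcal L^\theta v.
$$

In Appendices A–C, constants depend only on $n,\nu,T,\kappa$ unless stated otherwise. Under Assumption 3.1, the definitions give

$$
\mathcal R[v-\phi]\ge\mathcal R[v]-\mathcal P^+\phi,\qquad
\mathcal P^+(v-\phi)\ge\mathcal P^+v-\mathcal P^+\phi,\qquad
\mathcal P^+\phi\le\mathcal P^-\phi+C_1J\phi. \tag{8}
$$

For $v\in\mathcal C$ and any sampler from $z$, Itô's formula gives

$$
v(z)=\mathbb E\Big[v(Z_T)-\int_t^T\mathcal L^{\theta_s}v(Z_s)\,ds\Big]. \tag{9}
$$

### A.2 Auxiliary results

The first three lemmas are known.

**Lemma A.1** ([4, Sections 2.3 and 2.6]). *For every Borel map $\theta:D\to\Theta_\nu$ and every $z$, there is a $\nu$-diffusion from $z$ with $\theta_s=\theta(Z_s)$. Every $\nu$-diffusion and every Borel $h\ge0$ satisfy*

$$
\mathbb E\int_t^Th(Z_s)\,ds\le C\|h\|_{L^{n+1}(D)}.
$$

**Lemma A.2** (Evans–Krylov theory, [22, Section 6.4]). *Let $c^\theta(z)$ and its derivatives in $z$ up to order two be bounded and continuous on $\Theta_\nu\times D$. The problem*

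$$
\min_{\theta\in\Theta_\nu}(\mathcal L^\theta\phi+c^\theta)=0,\qquad\phi(\cdot,T)=0
$$

*has a bounded solution for which $\partial_t\phi,\nabla\phi,\nabla^2\phi$ are bounded and uniformly Hölder continuous on $D$. The same holds with $\max$ in place of $\min$.*

**Lemma A.3** ([18, Section 1]). *Let $\mathcal L=\partial_t+a:\nabla^2+b\cdot\nabla$ have bounded Borel coefficients, with $a$ uniformly elliptic. There are $C$ and $\gamma_0>0$, depending only on $n$ and these bounds, such that every $S\in C^{1,2}(\mathbb R^n\times[0,2])$ with $S\ge0$ and $\mathcal LS\le0$ satisfies*

$$
\big|\{-\mathcal LS\ge\lambda\}\cap(B_1\times(1,2))\big|\le C\big(S(0,0)/\lambda\big)^{\gamma_0}\qquad\text{for all }\lambda>0.
$$

The left side is at most $|B_1|$, so we may assume $\gamma_0\le\frac12$.

**Lemma A.4.** *(i) For $v\in\mathcal C$, $z\in D$ and either sign, Eq. (9) holds for some $\nu$-diffusion with $\mathcal P^\pm v$ in place of $\mathcal L^{\theta_s}v$. In particular, if $\mathcal P^-v\le0$ on a time slab and $v\ge0$ at its final time, then $v\ge0$ on the slab.*

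*(ii) Let $c^\theta\ge0$ be bounded and uniformly continuous on $\Theta_\nu\times D$, let $\psi\ge0$ be Lipschitz, and let $\eta>0$. There is a nonnegative $\phi\in\mathcal C$ such that*

$$
-\eta\le\min_{\theta\in\Theta_\nu}(\mathcal L^\theta\phi+c^\theta)\le0,\qquad\psi\le\phi(\cdot,T)\le\psi+\eta.
$$

*The same holds with $\max$ in place of $\min$.*

*Proof.* For (i), apply Lemma A.1 to a Borel maximizer or minimizer of $\mathcal L^\theta v$.

For (ii), extend $c^\theta$ constantly in time. By mollifying and adding $\eta/2$, we obtain smooth functions with $c^\theta\le\tilde c^\theta\le c^\theta+\eta$ and $\psi\le\tilde\psi\le\psi+\eta$, whose derivatives of each positive order are bounded. Apply Lemma A.2 with the running cost $\tilde c^\theta+\mathcal L^\theta\tilde\psi$, and add $\tilde\psi$ to the solution. The resulting $\phi$ satisfies the stated inequalities. They imply $\mathcal P^-\phi\le0$, so $\phi\ge0$ by (i). ∎

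## B Derivatives of a Small Supersolution

**Lemma B.1.** *There are $C$ and $\gamma_1\in(0,1]$ with the following property. If $S\in\mathcal C$, $S\ge0$ and $\mathcal P^-S\le0$, then every $\nu$-diffusion $Y$ from $z=(x,t)$ satisfies*

$$
\mathbb E\int_t^T\min\{JS,1\}(Y_s,s)\,ds\le C\,S(z)^{\gamma_1}.
$$

*Proof.* Translate $z$ to $(0,0)$, so that the time interval becomes $[0,T']$ with $T'\le T$. Put $\varepsilon=S(0,0)$, $h=\min\{JS,1\}$ and $Q_r(x,t)=B_r(x)\times(t-r^2,t]$.

*Step 1. A local estimate.* Choose a Borel $(a,b)\in\Theta_\nu$ attaining $\mathcal P^-S$. With the convention $0/0=0$, set

$$
a'=a-\frac\nu2\frac{\nabla^2S}{|\nabla^2S|},\qquad b'=b-\frac\nu2\frac{\nabla S}{|\nabla S|}.
$$

Then $(a',b')\in\Theta_{\nu/2}$ and $\mathcal L^{(a',b')}S\le-\frac\nu2JS$.

Let $2r^2\le t\le T'$, and apply Lemma A.3 to $(y,s)\mapsto S(x+ry,\,t-2r^2+r^2s)$. The rescaled drift is bounded by $2\sqrt T/\nu$, so

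$$
|\{JS\ge\lambda\}\cap Q_r(x,t)|\le Cr^{n+2}\Big(\frac{S(x,t-2r^2)}{\lambda r^2}\Big)^{\gamma_0}.
$$

Integrating over $\lambda\in(0,1)$ gives

$$
\int_{Q_r(x,t)}h\le C\,S(x,t-2r^2)^{\gamma_0}. \tag{10}
$$

*Step 2. Propagation of smallness.* We use a standard barrier. For $s\in[0,1]$, let $\varrho=9-8s$, $\omega=(\varrho-|y|^2)_+$ and $\zeta(y,s)=\varrho^{-q}\omega^3$. Where $\omega>0$,

$$
\varrho^q\partial_s\zeta=\frac{8q}{\varrho}\omega^3-24\omega^2,\qquad
\varrho^q\nabla\zeta=-6\omega^2y,\qquad
\varrho^q\nabla^2\zeta=24\omega\,yy^\top-6\omega^2I.
$$

On that set, $1-\omega\le|y|^2\le9$. Hence, whenever $\nu I\le a\le\nu^{-1}I$ and $|b|\le\sqrt T/\nu$,

$$
\varrho^q\mathcal L^{(a,b)}\zeta\ge\omega\big(\tfrac89q\omega^2-C\omega+24\nu\big).
$$

Fix $q$ so large that the right side is nonnegative. Note that $\zeta(\cdot,1)\le\mathbf 1_{B_1}$, and that $\zeta(\cdot,0)\ge9^{-q}$ on $\overline B_2$.

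Let $0\le t<t+r^2\le T'$. Rescale $\zeta$ by $r$ about $(x,t)$, multiply it by $\min_{\overline B_r(x)}S(\cdot,t+r^2)$, and subtract it from $S$. Lemma A.4(i), applied to the difference, yields

$$
\min_{\overline B_r(x)}S(\cdot,t+r^2)\le9^q\min_{\overline B_{2r}(x)}S(\cdot,t). \tag{11}
$$

*Step 3. An integral bound.* For an integer $k\ge1$, let

$$
D_k=\{(x,t):\ e^{-k}\le t\le T',\ |x|^2\le kt\}.
$$

Fix $(x,t)\in D_k$ and put $r^2=t/(k+16)$. Since $k(k+16)\le(k+8)^2$, consecutive points $x_j=jx/(k+8)$ are at distance at most $r$. Apply Eq. (11) along $(x_j,jr^2)$ for $0\le j\le k+8$. This gives a point $x'\in\overline B_r(x)$ with

$$
S(x',t-8r^2)\le9^{q(k+8)}\varepsilon.
$$

Since $Q_r(x,t)\subset Q_{2r}(x',t)$, Eq. (10) gives $\int_{Q_r(x,t)}h\le C^k\varepsilon^{\gamma_0}$.

All these radii are at least $r_k=(e^{-k}/(k+16))^{1/2}$. Cover $D_k$ by at most $C^k$ closed boxes of spatial diameter less than $r_k$ and duration less than $r_k^2$. The part of $D_k$ in one box lies in the cylinder attached to any of its latest points. After enlarging $C$, we obtain

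$$
\int_{D_k}h\le C^k\varepsilon^{\gamma_0}.
$$

*Step 4. The bound along $Y$.* By time $t$, the drift moves $Y$ by at most $\sqrt{tT}/\nu$. Each coordinate of its martingale part has quadratic variation at most $2t/\nu$. The exponential martingale inequality therefore gives $\mathbb P(|Y_t|^2>kt)\le Ce^{-ck}$, so the expected time outside $D_k$ is at most $Ce^{-ck}$.

On $D_k$ we use Lemma A.1 and $h^{n+1}\le h$. For a constant $C_*>1$, this gives

$$
\mathbb E\int_0^{T'}h(Y_s,s)\,ds\le C_*^k\,\varepsilon^{\gamma_0/(n+1)}+Ce^{-ck}.
$$

For small $\varepsilon>0$, take

$$
k=\Big\lfloor\frac{\gamma_0\ln(1/\varepsilon)}{2(n+1)\ln C_*}\Big\rfloor .
$$

Both terms are then bounded by a constant times a positive power of $\varepsilon$. For $\varepsilon=0$, let $k\to\infty$. For the remaining values of $\varepsilon$, the trivial bound $T$ suffices. ∎

## C Proof of Theorem 4.2 and Corollary 4.3

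For $M\ge1$, define the cut-off operator

$$
\mathcal R_M[v]=\max\{\mathcal R[v],\ \mathcal P^+v-M\}.
$$

By Eq. (8),

$$
\mathcal R_M[v-\phi]\ge\mathcal R_M[v]-\mathcal P^+\phi. \tag{12}
$$

**Lemma C.1.** *There are $M_0\ge1$ and $C$ with the following property. If $M\ge M_0$, $V\in\mathcal C$, $\mathcal R_M[V]\ge0$ and $V(\cdot,T)\le g$, then $V\le u^*+C/M$.*

*Proof.* Let $L$ be the spatial Lipschitz constant of $u^*$. Put $r=M_0/M\le1$. We choose $M_0$ and a number $m>0$ below. Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and fix $C_0\ge\sup\mathcal P^+\langle x\rangle$. For $\eta>0$ and $t>0$, set

$$
V_\eta=V-\eta\big(\langle x\rangle+C_0(T-t)+1/t\big)-m(T-t).
$$

Eq. (12) gives $\mathcal R_M[V_\eta]\ge m$. Since $V-g$ is bounded above and $u^*-g$ is bounded, the function

$$
V_\eta(x,t)-u^*(y,t)-\frac{|x-y|^2}{2r}
$$

attains its maximum at some $(\hat x,\hat y,\hat t)$ with $\hat t>0$. Put $p=(\hat x-\hat y)/r$. Maximality in $y$ and the Lipschitz bound give $|p|\le L$.

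Suppose $\hat t<T$. The parabolic theorem of sums [23, Theorem 8.3] gives $(\tau,p,\Gamma_1)$ in the closed superjet of $V_\eta$ at $(\hat x,\hat t)$ and $(\tau,p,\Gamma_2)$ in the closed subjet of $u^*$ at $(\hat y,\hat t)$, with

$$
-\frac3rI\le\begin{pmatrix}\Gamma_1&0\\0&-\Gamma_2\end{pmatrix}\le\frac3r\begin{pmatrix}I&-I\\-I&I\end{pmatrix}. \tag{13}
$$

The viscosity inequalities are $\tau+F(\hat y,\hat t,p,\Gamma_2)\le0$ and

$$
\max\Big\{\tau+F(\hat x,\hat t,p,\Gamma_1),\ \ \tau+\max_{(a,b)\in\Theta_\nu}(a:\Gamma_1+b\cdot p)-M\Big\}\ge m.
$$

By Eq. (13), $|\Gamma_1|+|\Gamma_2|\le C/r$, so the first inequality gives $\tau\le C/r$. The second entry of the maximum is thus at most $C_2/r-M$, where $C_2\ge1$ does not depend on $r$, $m$ or $V$. Choosing $M_0=C_2$ makes this entry nonpositive. Hence

$$
m\le F(\hat x,\hat t,p,\Gamma_1)-F(\hat y,\hat t,p,\Gamma_2).
$$

For each $a=a^{\alpha\beta}(\cdot,\hat t)$, Eq. (13) gives

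$$
a(\hat x):\Gamma_1-a(\hat y):\Gamma_2\le\frac3r\big|\sqrt{a(\hat x)}-\sqrt{a(\hat y)}\big|^2.
$$

The map $\sqrt a$ is Lipschitz because $a\ge\nu I$. Using also the Lipschitz bounds on $b$ and $f$, and $|\hat x-\hat y|\le Lr$, we obtain $m\le C_3r$. The choice $m=2C_3r$ gives a contradiction.

Therefore $\hat t=T$, and the maximum is at most

$$
\sup_{x,y}\Big(g(x)-g(y)-\frac{|x-y|^2}{2r}\Big)\le\frac{L^2r}2.
$$

Take $x=y$ and let $\eta\to0$. This gives $V\le u^*+mT+L^2r/2$ for $t>0$, and for $t=0$ by continuity. ∎

**Proof of Theorem 4.2.** We prove the version for an arbitrary $\nu$-diffusion. Define

$$
c^\theta=|R|+(|\delta^\theta|-\kappa)_+,\qquad
\ell=\mathbb E\Big[|G(X_T)|+\int_t^Tc^{\theta_s}(Z_s)\,ds\Big].
$$

The function $c^\theta$ is bounded and uniformly continuous on $\Theta_\nu\times D$, and $|G|$ is Lipschitz. Fix $\eta>0$ and put $\varepsilon=\ell+(1+T)\eta$.

*Step 1. The loss as a supersolution.* Apply Lemma A.4(ii) with $\min$, the running cost $c^\theta$ and $\psi=|G|$. Call the resulting function $\phi$. For every $\theta$ we have $-\mathcal L^\theta\phi\le c^\theta+\eta$. Eq. (9) along the given sampler therefore yields

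$$
0\le\phi(z)\le\varepsilon. \tag{14}
$$

At each point of $D$, some $\hat\theta\in\Theta_\nu$ satisfies $\mathcal L^{\hat\theta}\phi\le-c^{\hat\theta}$. In particular, $\mathcal P^-\phi\le-|R|\le0$.

*Step 2. Two inequalities for $v=u-\phi$.* We have $v(\cdot,T)\le g$. By Eq. (8),

$$
\mathcal R[v]\ge R-\mathcal P^+\phi\ge R+|R|-C_1J\phi\ge-C_1J\phi.
$$

Since $\mathcal L^\theta u=R+\delta^\theta$, we also have

$$
\mathcal P^+v\ge\mathcal L^{\hat\theta}v\ge R+\delta^{\hat\theta}+|R|+(|\delta^{\hat\theta}|-\kappa)_+\ge-\kappa.
$$

The first inequality is useful where $J\phi$ is small. The second holds however large the derivatives of $u$ and $\phi$ are. Put $h=\min\{J\phi,1\}$ and $C_4=C_1+\kappa+1$. For every $M\ge1$, the two inequalities give

$$
\mathcal R_M[v]\ge-\min\{C_1J\phi,\ \kappa+M\}\ge-C_4Mh. \tag{15}
$$

*Step 3. Correction to a subsolution.* The function $h$ is bounded and uniformly continuous. Apply Lemma A.4(ii) with $\max$, the running cost $h$ and $\psi=0$. We obtain a nonnegative $\chi\in\mathcal C$ with

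$$
-h-\eta\le\mathcal P^+\chi\le-h,\qquad\chi(\cdot,T)\le\eta.
$$

By Lemma A.4(i), some $\nu$-diffusion $Y$ from $z$ satisfies

$$
\chi(z)\le(1+T)\eta+\mathbb E\int_t^Th(Y_s,s)\,ds\le\varepsilon+C\varepsilon^{\gamma_1}. \tag{16}
$$

The last step uses Lemma B.1 for $\phi$, together with Eq. (14). Now set

$$
V=u-\phi-C_4M\chi.
$$

Eqs. (12) and (15) give $\mathcal R_M[V]\ge0$, and $V(\cdot,T)\le g$.

*Step 4. Proof of (a).* For $M\ge M_0$, Lemma C.1 and Eqs. (14) and (16) give

$$
w(z)\le\varepsilon+CM(\varepsilon+\varepsilon^{\gamma_1})+C/M.
$$

Take $M=M_0\max\{1,\varepsilon^{-\gamma_1/2}\}$ and let $\eta\to0$. This yields $w(z)\le C(\ell+\ell^{\gamma_1/2})$.

For the opposite sign, apply the argument to $-u$, $-u^*$ and the operator $-F(z,-p,-\Gamma)$. This exchanges $\min$ and $\max$ in Eq. (2) and changes the sign of $f$. The loss, Eq. (8) and the proof of Lemma C.1 are unaffected.

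*Step 5. Proof of (b).* The claim is trivial if $\ell\ge1$, so we may assume $\varepsilon\le1$. Take $M=1+\sup|\mathcal P^+u^*|$ in Step 3. By Eq. (1), this number is bounded in terms of $\sup Ju^*$.

At each point, either $\mathcal R[V]\ge0=\mathcal R[u^*]$ or $\mathcal P^+V\ge M\ge\mathcal P^+u^*$. In both cases, Eq. (8) gives $\mathcal P^+(V-u^*)\ge0$. Thus $\Psi=u^*-V$ satisfies $\mathcal P^-\Psi\le0$ and $\Psi(\cdot,T)\ge0$, so $\Psi\ge0$. We have obtained the decomposition

$$
w=\phi+C_4M\chi-\Psi,
$$

in which $\phi$, $C_4M\chi$ and $\Psi$ all satisfy the hypotheses of Lemma B.1. By Eqs. (14) and (16) and part (a), each is at most $C'\varepsilon^{\gamma_1/2}$ at $z$. Apply Lemma B.1 to each of them, add the three bounds, and let $\eta\to0$. The theorem follows with $\gamma=\gamma_1^2/2$. ∎

**Proof of Corollary 4.3.** Along the greedy sampler, $\mathcal L^{\theta_s}u=R-f$. By Eq. (9), its cost is

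$$
u(z)+\mathbb E\Big[\int_t^TR(Z_s)\,ds-G(X_T)\Big]\le u(z)+\ell.
$$

Theorem 4.2(a) now gives (a).

For (b), write $F[v]$ for Eq. (2) evaluated at the derivatives of $v$, and $F^{\alpha\beta}[v]$ for the expression in its brackets. For every $\beta$,

$$
F^{\alpha_u\beta}[u^*]\le F^{\alpha_u\beta}[u]+CJw\le F[u]+CJw\le F[u^*]+2CJw.
$$

Also, $F^{\alpha_u\beta}[u^*]-F[u^*]\le C(1+\sup Ju^*)$. Hence

$$
\partial_tu^*+F^{\alpha_u\beta}[u^*]\le C'\min\{Jw,1\}.
$$

Apply Eq. (9) to $u^*$ along the play, which is a $\nu$-diffusion, and use Theorem 4.2(b). ∎

## D Proof of Theorem 4.4

Consider a sampler $dX_s=b_s\,ds+\sigma\,dW_s$. Write $p=\nabla u(Z_s)$ and $q=\nabla u^*(Z_s)$. Itô's formula gives

$$
dw(Z_s)=(R+e_s)\,ds+\sigma\nabla w\cdot dW_s,\qquad
e_s=b_s\cdot(p-q)-H(Z_s,p)+H(Z_s,q). \tag{17}
$$

**Lemma D.1.** *Let $K_s\ge0$ be bounded and progressively measurable. If $e_s\ge-K_s|p-q|$, then $w_+(z)^2\le2Q\,\mathcal E(z)$, where*

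$$
Q=\Big(\mathbb E\exp\Big(\frac6{\sigma^2}\int_t^TK_s^2\,ds\Big)\Big)^{1/2}.
$$

*If $K_s=K$ is constant, one may take $Q=e^{K^2T/\sigma^2}$. If instead $e_s\le K_s|p-q|$, the same bounds hold for the negative part $w_-(z)$.*

*Proof.* Let $\xi_s=\sigma^{-1}K_s\nabla w/|\nabla w|$, with $\xi_s=0$ where $\nabla w=0$, and set

$$
\Xi=\exp\Big(\int_t^T\xi\cdot dW-\frac12\int_t^T|\xi|^2ds\Big).
$$

Under $\Xi\,d\mathbb P$, the process $\tilde W=W-\int\xi\,ds$ is a Brownian motion. Eq. (17) gives $dw\ge R\,ds+\sigma\nabla w\cdot d\tilde W$. Therefore

$$
w(z)\le\mathbb E\Big[\Xi\Big(G(X_T)-\int_t^TR\,ds\Big)\Big]\le(\mathbb E\,\Xi^2)^{1/2}(2\mathcal E(z))^{1/2}.
$$

Now $\Xi^2$ is the exponential martingale of $2\xi$ times $\exp\int|\xi|^2$, which gives the bound for constant $K$. It is also the square root of the exponential martingale of $4\xi$ times $\exp(3\int|\xi|^2)$, and Cauchy–Schwarz gives the general bound. For $w_-$, replace $w$ by $-w$. ∎

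**Proof of (a).** Here $H(z,p)+\varphi(z)=b(p)\cdot p$, so

$$
e_s=q\cdot\big(b(q)-b(p)\big).
$$

For $1<c\le2$, the function $j(y)=|y|^{c-1}\operatorname{sgn}y$ satisfies $|j(y)-1|\le2|y-1|$. Indeed, for $y\ge0$ the value $j(y)$ lies between $1$ and $y$, and for $y<0$ we have $|y|^{c-1}\le1+|y|$. Apply this with $y=p_i/q_i$ whenever $q_i\ne0$. We obtain

$$
|e_s|\le2\sum_iA_i|q_i|^{c_i-1}|p_i-q_i|\le2|b(q)|\,|p-q|\le2\sup|m^*|\,|p-q|.
$$

If all $c_i=2$, the factor $2$ is not needed and $b(q)=m(q)/2$. In both cases $|e_s|\le K|\nabla w|$, and Lemma D.1 gives the first estimate.

For the second, put $\lambda=1/T+2K^2/\sigma^2$. Young's inequality gives

$$
\lambda w^2+2w(R+e_s)+\sigma^2|\nabla w|^2\ge\tfrac12\sigma^2|\nabla w|^2-TR^2.
$$

Itô's formula for $e^{\lambda(s-t)}w(Z_s)^2$ then yields $\frac12\sigma^2\,\mathbb E\int_t^T|\nabla w|^2ds\le e^{\lambda T}\mathcal E(z)$. ∎

**Proof of (b).** If $|p|\ge2L$, then $3(|p|-L)\ge|p|+L\ge|p-q|$. Hence

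$$
b^+(p)\cdot(p-q)\ge3\Lambda(|p|)(|p|-L)\ge|H(z,p)-H(z,q)|.
$$

In this case $e_s\ge0$ for $b^+$ and $e_s\le0$ for $b^-$. If $|p|<2L$, then $|e_s|\le4\Lambda(2L)|p-q|$ for both drifts. Lemma D.1 therefore bounds $w_+$ through $\mathcal E^+$ and $w_-$ through $\mathcal E^-$. ∎

## E Proof of Theorem 4.5

**Proof of (a).** Let $\omega=2\lambda-1\ne0$, $M\ge1$ and $\varepsilon=\exp(-e^M)$. Fix a smooth nondecreasing $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $u$ be given by Eq. (7) with $g$ replaced by

$$
\psi(x)=\operatorname{sgn}(\omega)\,M\,\zeta\big((x_1-y)/\varepsilon\big).
$$

Then $u\in\mathcal C$, its PDE residual is zero, $|u|\le M$ and $\omega u\ge0$. By continuity, we can choose $y\in\mathbb R$ so that $|u(0,0)|=M/2$.

*Step 1. The error is large.* Gaussian integration by parts gives $\partial_{x_1}u(x,0)=-\bar\xi/\sqrt2$. Here $\bar\xi$ is the mean of a law whose density with respect to $\mathcal N(0,1)$ is at most $e^M$. Jensen's inequality gives $e^{s\bar\xi}\le e^{M+s^2/2}$ for all real $s$. Taking $s=\bar\xi$, we get $|\partial_{x_1}u(x,0)|\le\sqrt M$. Hence

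$$
M/4\le|u(x,0)|\le3M/4\qquad\text{if }|x_1|\le\sqrt M/4. \tag{18}
$$

*Step 2. The loss is small.* Start the sampler at such a point $(x,0)$. Then

$$
du(Z_s)=-\omega|\nabla u|^2ds+\sqrt2\,\nabla u\cdot dW_s.
$$

It follows that $e^{\omega u(Z_s)}$ is a bounded martingale. By Markov's inequality and Eq. (18), the first coordinate of $X_1$ is at least $y+\varepsilon$ with probability at most $e^{-|\omega|M/4}$.

The same identity gives $\mathbb E\int_0^1|\nabla u|^2ds\le M/|\omega|$. Thus the relative entropy of the sampler with respect to the driftless law $\mathbb P_0$ is at most $\lambda^2M/|\omega|$. Let $E$ be the event that the first coordinate of $X_1$ lies in $(y,y+\varepsilon)$. We have $\mathbb P_0(E)\le\varepsilon$, and the entropy inequality

$$
\mathbb P(E)\ln\frac1{\mathbb P_0(E)}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\ln2
$$

gives $\mathbb P(E)\le C_\lambda Me^{-M}$. For a random starting point, we conclude that

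$$
\mathbb E|u(X_1,1)|^p\le M^p\Big(e^{-|\omega|M/4}+C_\lambda Me^{-M}+\mathbb P\big(|X_0|>\sqrt M/4\big)\Big).
$$

This tends to zero as $M\to\infty$, while Eq. (18) gives $|u(x,0)|\to\infty$ for every $x$. ∎

**Proof of (b).** Eq. (6) has the form (2) with $a^\beta=I+(2n-1)\beta\beta^\top$, $|\beta|=1$ and $\nu=1/(2n)$. Put $d=1+\frac{n-1}{2n}<\frac32$ and

$$
\Phi_\varepsilon(x,t)=s^{-d/2}\exp\Big(-\frac{|x|^2}{8ns}\Big),\qquad s=1-t+\varepsilon^2.
$$

Direct computation gives

$$
\partial_t\Phi_\varepsilon=\Big(\frac d{2s}-\frac{|x|^2}{8ns^2}\Big)\Phi_\varepsilon,\qquad
\nabla^2\Phi_\varepsilon=\Big(\frac{xx^\top}{16n^2s^2}-\frac I{4ns}\Big)\Phi_\varepsilon.
$$

The top eigenvector of the Hessian is radial, and substitution shows that $\Phi_\varepsilon$ solves Eq. (6). For $p=2n/3$, Fubini's theorem gives

$$
\int_{[0,1]^n}\|\Phi_\varepsilon(\cdot-y,1)\|_{L^p(\mu)}^p\,dy\le\int_{\mathbb R^n}\Phi_\varepsilon(x,1)^p\,dx=C_n\varepsilon^{n-pd}.
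$$

Choose $y_\varepsilon\in[0,1]^n$ at which the integrand on the left is at most this bound. Set

$$
u_\varepsilon(x,t)=\ln(1/\varepsilon)\,\Phi_\varepsilon(x-y_\varepsilon,t).
$$

Since $pd<n$, its terminal residual tends to zero in $L^p(\mu)$, and hence for all smaller exponents. On each compact subset of $\{t<1\}$, we have $u_\varepsilon\ge c\ln(1/\varepsilon)$ with $c>0$. ∎

**The exponent in Theorem 4.2(a).** In Eq. (6), take $g=\varepsilon^{d+1}\Phi_\varepsilon(\cdot,1)$, which is $1$-Lipschitz, and take $u=0$. Then $u^*=\varepsilon^{d+1}\Phi_\varepsilon$, so $|w(0,0)|\ge c\varepsilon^{d+1}$ for $\varepsilon\le1$. Any constant control is greedy and $0$-secant, and it gives $X_1$ a bounded density. Thus $\ell\le C\varepsilon^{n+1}$ and $\mathcal E\le C\varepsilon^{n+2}$. Since $d+1<\frac52$, letting $\varepsilon\to0$ proves the two claims at the end of Section 4.

**Proof of (c).** Let $\zeta(x)=\zeta_0(|x|^2)$, where $\zeta_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[1,\infty)$. For $y\in[0,1]^n$, let $u_y$ be given by Eq. (7) with $g$ replaced by $-M\zeta(\cdot-y)$.

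The ball $\overline B_{1/2}(y)$ contains a cube of side $n^{-1/2}$. Hence, for $(x,t)\in[0,1]^n\times[0,\frac12]$,

$$
\mathbb P\big(x+\sqrt2W_{1-t}\in B_{1/2}(y)\big)\ge(4\pi n)^{-n/2}e^{-2n}.
$$

With $M=1+2n+\frac n2\ln(4\pi n)$, we get $u_y\le-1$ on this set.

By Eq. (7), the spatial derivatives of $u_y$ are polynomials in weighted averages of products of derivatives of $M\zeta$. Time derivatives follow from Eq. (5). Derivatives of any fixed order are therefore bounded by a polynomial in $n$.

The PDE residual of $u_y$ vanishes everywhere. Its terminal residual vanishes, with all derivatives, outside $B_1(y)$. Draw $y$ uniformly and fix the randomness of the procedure. The $N$ points that it queries when all answers are zero do not depend on $y$. The probability that one of them lies in $B_1(y)$ is at most $N|B_1|\le N(2\pi e/n)^{n/2}$. Outside this event, the run on $u_y$ receives only zeros. Averaging over the randomness of the procedure gives a $y$ with the stated property. ∎

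## F Proof of Theorem 6.1

*Step 1. Time discretization.* Fix the starting point and let $h=(1-t)/N_2$. Let $\underline s$ be the last grid time not exceeding $s$. The sampler has drift $b_s=-\nabla u(Z_{\underline s})$. By Appendix D, Eq. (17) holds with $|e_s|\le K_s|\nabla w|$, where

$$
K_s=1+|\nabla u(Z_s)-\nabla u(Z_{\underline s})|\le1+B\big(h+Bh+\sqrt2\,|W_s-W_{\underline s}|\big).
$$

The process $K_s$ is also bounded by $1+2B$. Since $B(h+Bh)\le0.01$, the inequality $(x+y)^2\le1.1x^2+11y^2$ gives

$$
K_s^2\le1.2+22B^2|W_s-W_{\underline s}|^2.
$$

On one time step, Jensen's inequality and the Gaussian moment formula yield

$$
\mathbb E\exp\Big(66B^2\int_0^h|W_s|^2ds\Big)\le(1-132B^2h^2)^{-n/2}\le e^{132nB^2h^2}.
$$

The Brownian increments on different steps are independent, so

$$
\mathbb E\exp\Big(3\int_t^1K_s^2\,ds\Big)\le\exp\big(3.6+132nB^2/N_2\big)\le e^4.
$$

Lemma D.1 with $\sigma^2=2$ gives

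$$
\|w\|_{L^2(\rho)}^2\le2e^2\mathcal E_\rho\le15\,\mathcal E_\rho,
$$

where $\mathcal E_\rho$ is the loss of the discretized sampler.

*Step 2. Finite sampling.* Let $U\ge0$ be the contribution of one path to $\widehat{\mathcal E}$, so that $\mathbb EU=\mathcal E_\rho$. We have

$$
|R|\le3nB^2,\qquad|G(X_1)|\le B+2B|X_1|,\qquad|X_1|\le\sqrt n+B+\sqrt2\,|W_1-W_t|.
$$

Hence $\mathbb EU^2\le Cn^4B^8$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and Chernoff's bound give

$$
\mathbb P\big(\widehat{\mathcal E}\le\mathcal E_\rho-\varepsilon\big)\le\exp\Big(-\frac{N_1\varepsilon^2}{2\,\mathbb EU^2}\Big)\le\eta.
$$

Together with Step 1, this proves the theorem. ∎
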